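# How many centres can be harmonized? Minimax rates for the integrated partially linear model on a chain of overlapping cohorts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For identifiability, the integrated partially linear model of Yang and Shao allows no intercept in the batch effect of the nonlinear covariate. We determine the cost of lifting this restriction when $K$ centres of equal size, with $n$ observations in all, sample overlapping covariate windows of width of order $1/K$ in a known order. Every centre except the first has an unknown shift ($r=1$) or an unknown shift and scale ($r=2$). The centres share a curve of Hölder smoothness $s\ge2$. A fixed number of linear predictors may have centre-specific effects and measurement errors of known covariance. Put $a=\min(1,K^r/\sqrt n)$. For curves with slope bounded away from zero, the minimax $L^1$ risk is of order $n^{-s/(2s+1)}+a$. For strongly convex curves with an interior minimum, $a$ is replaced by $\min\{\sqrt K\,a,\ a^{(2s-2r)/(2s-2r+1)}\}$. Under design and moment conditions, the lower and upper bounds match up to constants for every $K$. Calibrating the last centre as well as the first removes the extra cost of the turning point.

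**KEYWORDS** Multi-centre study; data harmonization; partially linear model; batch effects; composition heterogeneity; minimax lower bound

## 1. Introduction

A multi-centre study can reveal a relationship that none of its centres sees in full. In Alzheimer's disease research, for example, cerebrospinal fluid tau increases with A$\beta_{42}$ in one cohort and decreases with it in an older one, and the combined data suggest a U-shaped curve [1,2]. Yang and Shao [1] introduced the integrated partially linear model (IPLM) for such data. For a fixed number of centres and predictors, they state the rate $n^{-1/4}$ for its nonlinear component after batch effects have been removed by least squares.

One difficulty lies outside their model. A laboratory may read uniformly high, or on a different scale. The covariate values cannot distinguish this from a difference between cohorts, and the batch effect in [1] is required to have no intercept. If the centres share a regression curve and their cohorts overlap, however, the responses show how neighbouring centres should be aligned. The question is how far such an alignment can be carried when each centre sees only a small part of the curve.

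Aligning curves by parametric transformations is a classical problem [3–5]. The minimax results closest to ours concern curves observed over a whole common period. Bigot and Gadat [6] relate random shifts to deconvolution. For $K$ curves with $m$ points each and $K\asymp m^\gamma$, $\gamma<1/6$, Bigot and Gendre [7] obtain the error bound $m^{-1/2}+(Km)^{-s/(2s+1)}$ and a lower bound matching its second term. In these models any two curves can be compared directly. Cao and Ma [12] study optimal batch correction in a different setting, a mixture model.

Short fragments are assembled in disease progression modelling [8,9], for instance by relating slope to level and integrating. Paul et al. [10] give rates for estimating that relation from a monotone trajectory with known observation times. In linear problems, errors in relative measurements are known to accumulate like electrical resistances [11]. We use both ideas, but we know of no earlier minimax rates for assembling a nonparametric curve from narrow windows with unknown positions.

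This paper gives such rates for an ordered chain of overlapping cohorts and a monotone or strongly convex curve of smoothness $s\ge2$. For a monotone curve, each unknown batch parameter multiplies the parametric error $n^{-1/2}$ by $K$. A single turning point costs a further factor $\sqrt K$ as long as $K\le n^{1/(2s+1)}$, and a different rate takes over beyond that point. Thus the U shape, which motivates pooling the cohorts, also makes them harder to pool.

Section 2 presents the model and outlines the estimator. Section 3 gives the lower and upper bounds. Section 4 specializes them to the smoothness used in [1], and Section 5 is a short summary.

## 2. Models

There are $K\ge2$ centres with $m$ subjects each, and $n=Km$. The range of the recorded nonlinear covariate in each centre is known. We map it affinely onto $[-1,1]$ and call the resulting values $V_{ki}$. We observe $(Y_{ki},\boldsymbol Z_{ki},V_{ki})$, where

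$$
\begin{aligned}
Y_{ki}&=\boldsymbol X_{ki}^{\mathrm T}\boldsymbol\beta_k+f(W_{ki})+\epsilon_{ki},\\
\boldsymbol Z_{ki}&=\boldsymbol X_{ki}+\boldsymbol U_{ki},\\
W_{ki}&=t_k+b_kV_{ki}.
\end{aligned}\tag{1}
$$

Here $\boldsymbol\beta_k\in\mathbb R^p$ is a centre-specific effect and $\boldsymbol U_{ki}$ is a measurement error. The true covariate of centre $k$ lies in the *window* $[t_k-b_k,t_k+b_k]$. Centre 1 is the reference, so $t_1=0$ and $b_1$ are known. We consider two kinds of batch effect.

- **Shift ($r=1$).** The widths $b_k$ are known and $t_2,\dots,t_K$ are unknown.
- **Shift and scale ($r=2$).** Both $t_k$ and $b_k$ are unknown for $k\ge2$.

Model (1) is the IPLM with a common curve and a batch effect that is the same for all subjects of a centre. Terms that vary within a centre, such as the seasonal term in [1], are assumed absent. The targets are $f$ and the offset $t_K$ between the first and last cohorts.

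### 2.1. Estimation procedure

We first remove the linear part within each centre, by differencing [13] with a correction for measurement error [14]. This leaves a noisy version of $g_k(v)=f(t_k+b_kv)$. Neighbouring centres satisfy

$$
g_{k+1}(v)=g_k(\theta_{k1}+\theta_{k2}v),\qquad 
\theta_k=\Big(\frac{t_{k+1}-t_k}{b_k},\ \frac{b_{k+1}}{b_k}\Big),\tag{2}
$$

and we estimate $\theta_k$ by matching three weighted averages of the two sides.

Chaining these estimates suffices when $K$ is small. For larger $K$ we use two further devices. In the shift model, the length of a block of centres is estimated by its rise divided by its average slope. Near a turning point, the chain is cut and the two arms are joined by polynomial extrapolation. Finally, a piecewise polynomial is fitted to the harmonized data. Exact definitions are given in the Appendix.

## 3. Asymptotic properties

Fix $p$, $s\ge2$ and $L\ge\max(16,p^2)$. Put $\ell=\lceil s\rceil-1$ and $\delta=1/(K-1)$. We make four assumptions.

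**Assumption 3.1:** For all $k$, $\delta\le t_{k+1}-t_k\le3\delta$ and $4\delta\le b_k\le L\delta$.

**Assumption 3.2:** The $V_{ki}$ are non-random. In each centre, every half-open subinterval of $[-1,1]$ of length $m^{-1/2}$ contains at least $\sqrt m/L$ of them.

**Assumption 3.3:** All $\boldsymbol X_{ki},\boldsymbol U_{ki},\epsilon_{ki}$ are independent, and their norms have fourth moments at most $L$. The errors $\boldsymbol U_{ki}$ and $\epsilon_{ki}$ have mean zero, and $\Sigma_k=\operatorname{Cov}(\boldsymbol U_{ki})$ is known. Moreover $|\boldsymbol\beta_k|\le L$, $\operatorname{Cov}(\boldsymbol X_{ki})\succeq I/L$, and $E\boldsymbol X_{ki}=\boldsymbol\mu_k(V_{ki})$ for an $L$-Lipschitz function $\boldsymbol\mu_k$.

**Assumption 3.4:** The function $f:\mathbb R\to\mathbb R$ satisfies $|f(0)|,|f'(0)|\le L$ and $|f^{(j)}|\le L$ for $2\le j\le\ell$. Its derivative $f'$ is Lipschitz and $f^{(\ell)}$ is $(s-\ell)$-Hölder, both with constant $L$. In addition, one of the following holds, where $q$ counts turning points.

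- **Monotone ($q=0$).** $f'\ge1/L$.
- **U-shaped ($q=1$).** $f''\ge1/L$ almost everywhere, and $f'(w_0)=0$ for an unknown $w_0\in[1/4,3/4]$.

Assumption 3.1 says that the cohorts are listed in order, overlap their neighbours and cover $[0,1]$. For independent design points with densities at least $4/L$ on $[-1,1]$, Chernoff's bound shows that Assumption 3.2 fails with probability $O(K\sqrt m\,e^{-c\sqrt m})$. The results then apply conditionally on the design. The case $s=2$ of Assumption 3.4 corresponds to the smoothness in [1].

Define the minimax risks

$$
\mathcal R_f=\inf_{\widehat f}\sup E\int_0^1|\widehat f-f|,\qquad 
\mathcal R_t=\inf_{\widehat t_K}\sup E|\widehat t_K-t_K|.
$$

For given $r$ and $q$, the suprema are over all unknown parameters and distributions allowed by the assumptions. Estimators may depend on $r,q,s$ and $L$. Put

$$
a=\min\Big(1,\frac{K^r}{\sqrt n}\Big),\qquad \rho_0=a,\qquad 
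\rho_1=\min\Big\{\sqrt K\,a,\ a^{\frac{2s-2r}{2s-2r+1}}\Big\}.
$$

Throughout, $c$ and $C$ denote positive constants depending only on $s,L,p$.

**Theorem 3.1:** *Under Assumptions 3.1–3.4, for $r\in\{1,2\}$ and $q\in\{0,1\}$,*

$$
\mathcal R_t\ge c\rho_q,\qquad \mathcal R_f\ge c\{n^{-s/(2s+1)}+\rho_q\}.
$$

The bound holds even with normal errors and known $\boldsymbol\beta_k$. Its proof deforms the covariate axis by a map that, on each window, is almost an allowed batch effect. The next theorem shows that the bound is sharp.

**Theorem 3.2:** *Under Assumptions 3.1–3.4, for $r\in\{1,2\}$ and $q\in\{0,1\}$,*

$$
\mathcal R_t\le C\rho_q,\qquad \mathcal R_f\le C\{n^{-s/(2s+1)}+\rho_q\}.
$$

For fixed $K$, unknown shifts and scales therefore do not change the usual nonparametric rate. For growing $K$, note that $\rho_q$ is nondecreasing in $K$ and equals $K^{r+q/2}/\sqrt n$ when $K\le n^{1/(2s+1)}$. Together with the definition of $\rho_q$, this gives the following thresholds.

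**Corollary 3.1:** *Under Assumptions 3.1–3.4, as $n\to\infty$, $\mathcal R_f=O(n^{-s/(2s+1)})$ if and only if*

$$
K=O\big(n^{1/\{(2r+q)(2s+1)\}}\big).
$$

*Also, $\mathcal R_f\to0$ if and only if $K=o(n^{1/(2r)})$, except when $q=1$ and $r=s=2$. In that case the condition is $K=o(n^{1/5})$.*

The difference between $\rho_1$ and $\rho_0$ comes from carrying the calibration across the turning point. It disappears when each arm has its own reference centre.

**Theorem 3.3:** *Under Assumptions 3.1–3.4, suppose that the estimator is also given $t_K$ and $b_K$. Then, for $r\in\{1,2\}$ and both $q=0$ and $q=1$,*

$$
c\{n^{-s/(2s+1)}+a\}\le\mathcal R_f\le C\{n^{-s/(2s+1)}+a\}.
$$

All three theorems are proved in the Appendix.

## 4. Illustration for smoothness two

Table 1 evaluates Theorems 3.1 and 3.2 at $s=2$. It includes the largest order of $K$ for which the rate $n^{-1/4}$ stated in [1] remains possible in model (1).

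**Table 1.** Rates and thresholds for $s=2$ with one reference centre.

| Batch effect | Curve | $\rho_q$, before truncation at 1 | Largest $K$ for rate $n^{-2/5}$ | Largest $K$ for rate $n^{-1/4}$ | Consistency |
|---|---|---|---|---|---|
| Shift | Monotone | $K/\sqrt n$ | $n^{1/10}$ | $n^{1/4}$ | $K=o(n^{1/2})$ |
| Shift | U-shaped | $\min\{K^{3/2}/\sqrt n,(K^2/n)^{1/3}\}$ | $n^{1/15}$ | $n^{1/6}$ | $K=o(n^{1/2})$ |
| Shift and scale | Monotone | $K^2/\sqrt n$ | $n^{1/20}$ | $n^{1/8}$ | $K=o(n^{1/4})$ |
| Shift and scale | U-shaped | $K^{5/2}/\sqrt n$ | $n^{1/25}$ | $n^{1/10}$ | $K=o(n^{1/5})$ |

The last row has a simple explanation. Take a parabola, as in the simulations of [1], and stretch its right arm horizontally by a factor $1+\eta$. Every centre lying wholly on that arm can absorb the stretch in its batch effect. Only a bounded number of windows contain the minimum, and there the mean response changes by $O(\eta/K^2)$. With normal errors, the Kullback–Leibler divergence is $O(m\eta^2/K^4)=O(n\eta^2/K^5)$. The relative width of the two arms thus cannot be estimated consistently once $K$ reaches the order $n^{1/5}$.

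## 5. Summary

We have found the minimax rates for a common monotone or strongly convex curve in the IPLM when shift or shift-and-scale batch effects are confounded with cohort composition along a chain. The responses can replace the no-intercept restriction, but the usual rate survives only while $K$ is a small power of $n$. For a U-shaped curve, calibrating both ends of the chain removes the cost of the turning point.

The upper bounds use a known ordering, overlapping windows, equal sample sizes, a fixed dimension $p$, and known shape class and smoothness $s\ge2$. We have not treated unknown orderings, centre-specific response intercepts or adaptation, and we have not optimized the constants.

## Appendix: Technical proofs

Put $\tau=(m\delta)^{-1/2}$. Since $\delta\asymp1/K$, we may redefine $a=\min(1,\tau\delta^{1-r})$, which changes it by a bounded factor. Let $h=\max\{\delta,a^{2/(2s-2r+1)}\}$. Then

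$$
\rho_1\asymp ah^{-1/2}\le h^{s-r},\tag{A1}
$$

and the last inequality is an equality when $h>\delta$.

### A.1. Lower bound

**Proof of Theorem 3.1:** Take $\boldsymbol\beta_k=0$, standard normal $\epsilon_{ki}$, vectors $\boldsymbol X_{ki}$ of independent random signs, and fixed admissible laws for $\boldsymbol U_{ki}$. The Kullback–Leibler divergence between two parameter values is then half the sum of squared differences of the means of the $Y_{ki}$. If it is at most $1/2$, the inequalities of Le Cam and Pinsker [15, Chapter 2] bound the minimax risk below by a quarter of the distance between the two targets.

Let $t_k=2(k-1)\delta$. When $r=2$, let $b_k=8\delta$ for $k\ge2$. For $q=1$ take $f_0(w)=(w-1/2)^2$. For $q=0$ take $f_0(w)=w$, and replace $h$ by 1 in this proof.

Let $\chi_1$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1/4,\infty)$. Let $\chi_2(x)=\int_0^x\chi_1$. For a small constant $c_1$, put

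$$
u(w)=h^{r-1}\chi_r\Big(\frac{w-1/2}{h}\Big),\qquad \Phi(w)=w+\eta u(w),\qquad \eta=c_1ah^{-1/2}.
$$

We compare two hypotheses:

- the curve $f_0\circ\Phi$ with parameters $(t_k,b_k)$;
- the curve $f_0$ with parameters $(\Phi(t_k),\,b_k\Phi'(t_k)^{r-1})$.

*Admissibility.* The hypotheses agree on all known parameters. Put $\zeta=\eta h^{r-2}$, so that $\zeta\le c_1h^{s-2}$ by (A1). Since $|\Phi'-1|\le C\zeta$, both satisfy Assumption 3.1. For $q=0$, the curve $f_0\circ\Phi=\Phi$ satisfies Assumption 3.4 when $c_1$ is small. For $q=1$,

$$
(f_0\circ\Phi-f_0)(w)=h^2F\Big(\frac{w-1/2}{h}\Big),\qquad F(x)=2\zeta x\chi_r(x)+\zeta^2\chi_r(x)^2.
$$

The function $F$ vanishes for $x\le0$ and is a polynomial of degree at most two for $x\ge1/4$. Its derivatives of orders $2,\dots,\ell+1$ are therefore bounded by $C\zeta$. The perturbation changes the bounds in Assumption 3.4 by at most $C\zeta h^{2-s}\le Cc_1$ and keeps the minimum at $1/2$. Both hypotheses are thus admissible.

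*Divergence.* For an observation in centre $k$, the two arguments of $f_0$ differ by at most $\eta b_k^r\sup|u^{(r)}|$, where the supremum is over the window. This is zero unless the window meets $[1/2,1/2+h/4]$, which happens for at most $Ch/\delta$ centres. For those centres $|u^{(r)}|\le C/h$, and $|f_0'|\le Ch$ between the two arguments. The means differ by at most $C\eta\delta^r$, so the divergence is at most

$$
Cm(h/\delta)\eta^2\delta^{2r}\le Cc_1^2\le1/2.
$$

*Separation.* For $w\ge7/8$ we have $\Phi(w)-w\ge\eta/8$ and $f_0'(w)\ge3/4$. Hence the two values of $t_K$ differ by at least $\eta/8$, and the curves differ by at least $c\eta$ in $L^1[0,1]$. Both risks are at least $c\rho_q$.

It remains to obtain the usual nonparametric term. Fix $(t_k,b_k)$ and divide $[0,1]$ into $M=\lceil n^{1/(2s+1)}\rceil$ equal cells. On each cell, either add to $f_0$ a rescaled smooth bump of height $c_1M^{-s}$ or leave it unchanged. All these curves are admissible because $s\ge2$. At least half of the cells contain at most $2n/M$ of the $W_{ki}$, and switching the bump in such a cell has divergence at most $Cc_1^2$. Averaging over the curves and applying the two-point bound in each such cell gives $\mathcal R_f\ge cM\cdot M^{-s-1}$. ∎

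### A.2. Lemmas for the upper bounds

If $a$ exceeds a small constant $c_0$, the estimators $\widehat f=0$ and $\widehat t_K=1$ suffice. We therefore assume $a\le c_0$. Then $a=\tau\delta^{1-r}$, $m\ge c_0^{-2}$ is large, and

$$
\tau\le ah^{r-1}\le h^{s-1/2}.\tag{A2}
$$

To *clip* an estimate to an interval means to project it onto that interval. An undefined estimate is set to zero, and minimizers are chosen measurably.

**Lemma A.1:** *From centre $k$ one can compute three independent random functions $G_k$ on $[-0.9,0.9]$, called copies, each satisfying*

$$
\sup|EG_k-g_k|\le C/m,\qquad \operatorname{Var}\Big(\int\varphi G_k\Big)\le C\|\varphi\|_2^2/m\quad\text{for all }\varphi\in L^2.
$$

**Proof:** Sort the subjects by $V_{ki}$ and deal them cyclically into six folds, two for each copy. Cut $[-1,1]$ into cells of length $m^{-1/2}$, discarding any remainder. Each fold has at least $c\sqrt m$ points in each cell.

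In the first fold, form at least $cm$ disjoint pairs within cells, and write $\Delta$ for the difference within a pair. Let $\widehat H$ be the average of $\Delta\boldsymbol Z\Delta\boldsymbol Z^{\mathrm T}-2\Sigma_k$, and let $\widehat{\boldsymbol d}$ be the average of $\Delta\boldsymbol Z\Delta Y$. Then $H=E\widehat H\succeq2I/L$. Also $E\widehat{\boldsymbol d}=H\boldsymbol\beta_k+O(1/m)$, because $|\Delta\boldsymbol\mu_k\,\Delta g_k|\le C/m$. By the moment bounds, $\omega=\|\widehat H-H\|+|\widehat{\boldsymbol d}-H\boldsymbol\beta_k|$ satisfies $E\omega^2\le C/m$.

Set $\widehat{\boldsymbol\beta}=\widehat H^{-1}\widehat{\boldsymbol d}$ if this exists and has norm at most $2L$, and set $\widehat{\boldsymbol\beta}=0$ otherwise. Then

$$
|\widehat{\boldsymbol\beta}-\boldsymbol\beta_k|\le C\omega,\qquad 
\widehat{\boldsymbol\beta}-\boldsymbol\beta_k=H^{-1}(\widehat{\boldsymbol d}-\widehat H\boldsymbol\beta_k)+O(\omega^2).
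$$

These relations follow by expansion when $\omega\le c$ and by boundedness otherwise. So $\widehat{\boldsymbol\beta}$ has bias and mean squared error $O(1/m)$.

In the second fold, average $V$ and $Y-\boldsymbol Z^{\mathrm T}\widehat{\boldsymbol\beta}$ over every second cell. Let $G_k$ interpolate the resulting points linearly. The nodes $v_j$ have gaps between $m^{-1/2}$ and $3m^{-1/2}$, and

$$
G_k(v_j)=g_k(v_j)+O(1/m)+\bar e_j-\bar{\boldsymbol Z}_j^{\mathrm T}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_k).
$$

Here the $O(1/m)$ term is deterministic, and $\bar e_j$ is the cell average of $\epsilon-\boldsymbol U^{\mathrm T}\boldsymbol\beta_k$. Independence of the folds and the Lipschitz continuity of $g_k'$ give the bias bound.

Finally, $\int\varphi G_k=\sum_j\varphi_jG_k(v_j)$ with $\sum\varphi_j^2\le Cm^{-1/2}\|\varphi\|_2^2$ and $\sum|\varphi_j|\le C\|\varphi\|_2$. The $\bar e_j$ are independent with variances at most $Cm^{-1/2}$, so the first inequality controls their contribution to the variance. The second controls the contribution of $\widehat{\boldsymbol\beta}-\boldsymbol\beta_k$. ∎

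Fix a smooth $\phi$ supported in $(-0.9,0.9)$, with integral 1 and vanishing moments of orders $1,\dots,\ell$. Define the level and slope statistics $A_k=\int\phi G_k$ and $B_k=-\int\phi'G_k$. Their variances are at most $C/m$. Since $1/m=\tau^2\delta$,

$$
EA_k=f(t_k)+O(\delta^s+\tau^2\delta),\qquad EB_k=b_k\{f'(t_k)+O(\delta+\tau^2)\}.\tag{A3}
$$

Put $\lambda_k=1$ if $q=0$, and $\lambda_k=\delta+|t_k-w_0|$ if $q=1$. Let

$$
\kappa_k^2=\frac1{m\delta^2\lambda_k^2}=\frac{\tau^2}{\delta\lambda_k^2}.
$$

**Lemma A.2:** *There is an estimator $\widehat\theta_k$ of the parameter in (2), based on $G_k$ and $G_{k+1}$, with values in $\Theta=[0,0.8]\times[1/L,L]$, such that*

$$
|E\widehat\theta_k-\theta_k|+E|\widehat\theta_k-\theta_k|^2\le C\kappa_k^2.
$$

**Proof:** By Assumption 3.1, $\theta_k$ lies in $\Theta$ at distance at least $c$ from its boundary. Fix smooth probability densities $\phi_1,\phi_2,\phi_3$ supported on disjoint closed subintervals of $[-1/(10L),1/(10L)]$. Define $\Psi:\Theta\to\mathbb R^3$ by

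$$
\Psi_j(\theta)=\frac1{\delta\lambda_k}\int\phi_j(v)\{g_k(\theta_1+\theta_2v)-g_{k+1}(v)\}\,dv.
$$

Define $\widehat\Psi$ in the same way from $G_k$ and $G_{k+1}$, and let $\widehat\theta_k$ minimize $|\widehat\Psi|$. The unknown normalization does not affect the minimizer. We have $\Psi(\theta_k)=0$. On $[-1,1]$, both $|g_k'|$ and the Lipschitz constant of $g_k'$ are at most $C\delta\lambda_k$. Hence $D\Psi$ is bounded and Lipschitz with constant $C$.

We first show that

$$
|\Psi(\theta)|\ge c|\theta-\theta_k|\qquad(\theta\in\Theta).\tag{A4}
$$

Write $x=\theta_1+\theta_2v$ and $x^*=\theta_{k1}+\theta_{k2}v$. The expression in braces equals $(x-x^*)S(v)$, where

$$
S(v)=\int_0^1g_k'\{zx+(1-z)x^*\}\,dz.
$$

The three supports are separated. Therefore the affine function $x-x^*$ has modulus at least $c|\theta-\theta_k|$ throughout at least two of them. If $q=0$ or $|t_k-w_0|\ge2L\delta$, then $|S|\ge c\delta\lambda_k$ on all three. Otherwise $\lambda_k\le C\delta$ and $S$ increases at rate at least $c\delta^2$, so $|S|\ge c\delta\lambda_k$ throughout at least two. On some support both bounds hold, and the product has constant sign there. This proves (A4).

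Let $\omega=\|\widehat\Psi-\Psi\|_{C^1(\Theta)}$. After the substitution $x=\theta_1+\theta_2v$, all derivatives in $\theta$ fall on the smooth weights. By Lemma A.1, every derivative of $\widehat\Psi-\Psi$ of order at most three has second moment at most $C\kappa_k^2$. The Sobolev embedding $H^3(\Theta)\subset C^1(\Theta)$ gives $E\omega^2\le C\kappa_k^2$. Also $|E\widehat\Psi(\theta_k)|\le C/(m\delta\lambda_k)\le C\kappa_k^2$.

Minimality gives $|\Psi(\widehat\theta_k)|\le2\omega$, so $|\widehat\theta_k-\theta_k|\le C\omega$ by (A4). The singular values of $D=D\Psi(\theta_k)$ are at least $c$, again by (A4). For small $\omega$ the minimizer is interior, and the equation $D\widehat\Psi(\widehat\theta_k)^{\mathrm T}\widehat\Psi(\widehat\theta_k)=0$ yields

$$
\widehat\theta_k-\theta_k=-(D^{\mathrm T}D)^{-1}D^{\mathrm T}\widehat\Psi(\theta_k)+O(\omega^2).
$$

For $\omega\ge c$ this also holds, since the other two terms are $O(\omega)$. Taking expectations completes the proof. ∎

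A *run* is a set $I$ of consecutive indices. For $j,k\in I$, put

$$
x_{jk}=(t_k-t_j)/b_j,\qquad y_{jk}=\log(b_k/b_j).
$$

We always clip estimates to the valid bounds $|x_{jk}|\le|k-j|$ and $|y_{jk}|\le\log L$. When $r=1$ we use the known $y_{jk}$. For $\lambda\in[\delta,1]$, call $I$ *$\lambda$-regular* if $|I|\delta\le2\lambda$ and $c\lambda\le|f'|\le C\lambda$ on all its windows.

**Lemma A.3:** *(i) Let $Q=\sum_{i\in I}\kappa_i^2$. If $r=2$ or $Q\le C$, there are estimators such that, for $j,k\in I$,*

$$
E|\widehat y_{jk}-y_{jk}|\le C\sqrt Q,\qquad E|\widehat x_{jk}-x_{jk}|\le C|I|^{r-1}\sqrt Q.
$$

*(ii) Given $\lambda$, there are estimators such that, whenever $I$ is $\lambda$-regular,*

$$
E|\widehat y_{jk}-y_{jk}|\le Ca\lambda^{-1/2},\qquad 
\delta E|\widehat x_{jk}-x_{jk}|\le C(|I|\delta)^{r-1}a\lambda^{-1/2}.\tag{A5}
$$

**Proof:** (i) We have $y_{jk}=\pm\sum_i\log\theta_{i2}$ and $x_{jk}=\pm\sum_i\theta_{i1}e^{y_{ji}}$. The sums run over $\min(j,k)\le i<\max(j,k)$, and the sign is that of $k-j$. Substitute the estimates from Lemma A.2.

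By Taylor's formula, $\log\widehat\theta_{i2}$ also has bias and mean squared error $O(\kappa_i^2)$. Estimates whose indices differ by at least two are independent. A sum of their errors with bounded deterministic weights therefore has mean absolute value at most $C(\sqrt Q+Q)$. This settles $r=1$. For $r=2$, clipping reduces the bound for $\widehat y_{jk}$ to $C\sqrt Q$. Each summand of $\widehat x_{jk}$ then has mean absolute error at most $C\sqrt Q$.

(ii) Regularity gives $\lambda_i\ge c\lambda$, so $Q\le CQ_\lambda$ with $Q_\lambda=\tau^2/(\delta^2\lambda)$. Part (i) proves (A5) unless $r=1$ and $Q_\lambda>1$.

In that case let $J=\lceil\sqrt{Q_\lambda}\rceil$. Divide the steps between $j$ and $k$ into blocks of $J$ steps. Ignoring the remainder costs at most $3J\delta$ in $|t_k-t_j|$. For a block from $i$ to $i+J$, estimate $T=t_{i+J}-t_i$ by

$$
\widehat T=(A_{i+J}-A_i)/\bar B\quad\text{clipped to }[0,4J\delta],\qquad 
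\bar B=\frac1J\sum_{l=i}^{i+J-1}\frac{B_l}{b_l}.
$$

Put $z_1=(A_{i+J}-A_i)/\{Tf'(t_i)\}-1$ and $z_2=\bar B/f'(t_i)-1$. Then

$$
\widehat T-T=T\{z_1-z_2+O(z_1^2+z_2^2)\},
$$

by expansion when $z_1$ and $z_2$ are small, and by clipping otherwise.

Let $\alpha=J\delta/\lambda$. If any block exists, then $\alpha\le2$ and there are at most $2/\alpha$ blocks. Since $\tau^2\le\tau\lambda^{-1/2}\le J\delta$, (A3) and the Lipschitz continuity of $f'$ give

$$
|Ez_1|+|Ez_2|\le C\alpha,\qquad 
\operatorname{Var}z_1+\operatorname{Var}z_2\le\frac{C\tau^2}{J\delta\lambda^2}\le C\alpha.
$$

Non-adjacent blocks are independent. The centred linear terms therefore contribute at most $CJ\delta$ to the mean absolute error of the sum. The biases and quadratic terms together contribute at most $CJ\delta$ as well. Dividing the signed sum by $b_j$ proves (A5), because $J\delta\le2a\lambda^{-1/2}$. ∎

For $q=1$ we locate the turning point roughly, by a peeling argument familiar from cube-root asymptotics [16]. Using the first copy, let $\widehat k$ minimize $S_k=\sum_{i\le k}B_i$, and put $R=|t_{\widehat k}-w_0|$.

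**Lemma A.4:** *There is a constant $C_1$ such that*

$$
E\big[R^i1\{R>C_1h\}\big]\le C\tau^2h^{i-3},\qquad i=0,1,2.\tag{A6}
$$

**Proof:** Let $k^*$ be the last index with $t_{k^*}\le w_0$. Suppose that $x\le|t_k-w_0|<2x$ with $x\ge C_1h$. By (A2), $\delta+\tau^2\le2h$. Hence (A3) and strong convexity give

$$
E(S_k-S_{k^*})\ge cx^2-Cxh\ge cx^2/2
$$

when $C_1$ is large. These partial sums contain at most $Cx/\delta$ independent terms, so their variances are at most $Cx\tau^2$. Apply Kolmogorov's maximal inequality on each side of $k^*$. The probability that $S_k\le S_{k^*}$ for some such $k$ is at most $C\tau^2/x^3$. Summing over $x,2x,4x,\dots$ gives $P(R\ge x)\le C\tau^2/x^3$, and integration proves (A6). ∎

Suppose now that $q=1$ and $h>\delta$, so that $h$ is small when $c_0$ is small. Let $N=\lceil C_2h/\delta\rceil$ with $C_2=\max(4C_1,4L,\ell)$. Cover $\{1,\dots,K\}$ by the *core* $\{k:|k-\widehat k|\le N\}$ and the *shells*

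$$
I_i^\pm=\{k:2^iN\le\pm(k-\widehat k)\le2^{i+1}N\},\qquad i\ge0.
$$

Consecutive pieces share an endpoint. The *level* of $I_i^\pm$ is $\lambda=2^iN\delta$, which is at most 1 if the shell is non-empty.

Call a shell *good* if $\lambda\ge4R$. On the windows of a good shell, $\lambda/2\le|w-w_0|\le7\lambda$, so the shell is $\lambda$-regular. If $R\le C_1h$, all shells are good, and $1\le\widehat k-2N<\widehat k+2N\le K$ because $h$ is small.

All estimates of $x_{jk}$ and $y_{jk}$ below use the second copy. On each shell we use those of Lemma A.3(ii).

**Lemma A.5:** *Let $q=1$ and $h>\delta$. There are estimators for the two endpoints $j<k$ of the core that satisfy (A5) with $\lambda=h$, conditionally on the first copy, whenever $R\le C_1h$.*

**Proof:** Put $\nu=h^{s-2}$ and $j_\pm=\widehat k\pm N$. Write $x=x_{j_-j_+}$ and $y=y_{j_-j_+}$. By the equality in (A1), it suffices to estimate $x/N$ and $y$ with mean absolute error $C\nu$. For $s=2$, clipping alone does this. Let $s>2$, so that $\ell\ge2$.

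For each sign define

$$
F_\pm(z)=h^{-2}\{f(t_{j_\pm}+Nb_{j_\pm}z)-f(w_0)\}.
$$

This function has $F_\pm''\asymp1$. Its minimizer is $z_\pm=(w_0-t_{j_\pm})/(Nb_{j_\pm})\in[-1,1]$, where its second derivative is $\gamma_\pm=(Nb_{j_\pm}/h)^2f''(w_0)$. Consequently

$$
e^y=(\gamma_+/\gamma_-)^{1/2},\qquad x/N=z_--e^yz_+.\tag{A7}
$$

Fix a sign and take the $\ell+1$ indices $k=j_\pm\pm i\lfloor N/\ell\rfloor$, $0\le i\le\ell$, which lie in $I_0^\pm$. The nodes $\zeta_k=x_{j_\pm k}/N$ lie in $[-1,1]$ and are at least $c$ apart. By (A5), the estimates $\widehat\zeta_k=\widehat x_{j_\pm k}/N$ have mean absolute error at most $C\nu$. By (A2) and (A3),

$$
E|A_k-f(t_k)|\le C(\delta^s+\tau\delta^{1/2})\le Ch^s.
$$

Hence the quantity

$$
\omega=\nu+\sum_k\{|\widehat\zeta_k-\zeta_k|+h^{-2}|A_k-f(t_k)|\},
$$

summed over the indices for both signs, satisfies $E\omega\le C\nu$.

Let $\widehat P_\pm$ be the polynomial of degree at most $\ell$ through the points $(\widehat\zeta_k,h^{-2}A_k)$. Let $\widehat z_\pm$ minimize it on $[-2,2]$, and put $\widehat\gamma_\pm=\widehat P_\pm''(\widehat z_\pm)$. Substitute these values into (A7) and clip.

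The Taylor polynomial $P_\pm$ of $F_\pm$ at zero, of degree $\ell$, has bounded coefficients and satisfies $\|F_\pm-P_\pm\|_{C^2[-2,2]}\le C\nu$. If $\omega$ is small, the estimated nodes are separated, and $\widehat P_\pm-P_\pm-h^{-2}f(w_0)$ is $O(\omega)$ at each of them. Its coefficients are therefore $O(\omega)$.

It follows that $\widehat P_\pm''\ge c$ and $|\widehat P_\pm'''|\le C$ on $[-2,2]$, and that

$$
|\widehat P_\pm'(z_\pm)|+|\widehat P_\pm''(z_\pm)-\gamma_\pm|\le C\omega.
$$

Thus $\widehat z_\pm$ and $\widehat\gamma_\pm$ have errors $O(\omega)$, and so do the estimates of $x/N$ and $y$. If $\omega\ge c$, clipping gives the same conclusion. Taking expectations proves the lemma. ∎

**Lemma A.6:** *Suppose that estimates $(\widehat t_k,\widehat b_k)$ are computed from the first two copies, and put*

$$
\mathcal E=K^{-1}\sum_k(|\widehat t_k-t_k|+|\widehat b_k-b_k|).
$$

*Then some estimator satisfies $E\int_0^1|\widehat f-f|\le C\{n^{-s/(2s+1)}+E\mathcal E\}$. If $q=1$ and $h>\delta$, the interior indices of the core may be omitted from the sum at an additional cost $Ch^s$.*

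**Proof:** Replace the estimates by a configuration that satisfies Assumption 3.1 with $\widehat t_1=0$ and is nearest to them in the distance defining $\mathcal E$. This at most doubles $\mathcal E$. With the third copy, define

$$
\widehat F(w)=G_k\{(w-\widehat t_k)/\widehat b_k\},\qquad \widehat t_k\le w<\widehat t_{k+1}.
$$

These intervals cover $[0,1)$. Condition on the first two copies. On the $k$th interval, Lemma A.1 gives

$$
|E\widehat F-f|\le C(|\widehat t_k-t_k|+|\widehat b_k-b_k|+1/m)
$$

and, summing over independent centres,

$$
\operatorname{Var}\Big(\int\varphi\widehat F\Big)\le C\delta\|\varphi\|_2^2/m\le C\|\varphi\|_2^2/n.
$$

Let $\widehat f$ be the $L^2$ projection of $\widehat F$ onto piecewise polynomials of degree $\ell$ on $M=\lceil n^{1/(2s+1)}\rceil$ equal cells of $[0,1]$. On each cell this projection is bounded in $L^1$. Its approximation error is $O(M^{-s})$ and its stochastic error is $O(\sqrt{M/n})$. The resulting risk is at most

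$$
C\{n^{-s/(2s+1)}+E\mathcal E+1/m\}.\tag{A8}
$$

If indices are omitted, let $D$ be the union of the cells that meet their intervals. It is an interval of length at most $Ch+2/M\le1/3$, and (A8) holds outside it. Choose an adjacent interval $D'\subset[0,1]$ of the same length. On $D$, redefine $\widehat f$ as the continuation of its least-squares polynomial of degree $\ell$ on $D'$. Comparison with a Taylor polynomial of $f$ gives

$$
\int_D|\widehat f-f|\le C\int_{D'}|\widehat f-f|+C|D|^{s+1}.
$$

This proves the lemma with the extra term $C/m$ shown in (A8), and **it is only in the form (A8) that the lemma is claimed and used below**. The extra term is harmless there, since $1/m=\tau^2\delta\le a\le C\rho_q$. ∎

### A.3. Upper bounds

**Proof of Theorem 3.2:** We bound the mean of $|\widehat t_k-t_k|+|\widehat b_k-b_k|$ by $C\rho_q$. Taking $k=K$ then bounds $\mathcal R_t$, and (A8) bounds $\mathcal R_f$.

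*Case $q=0$.* The whole chain is 1-regular. Use Lemma A.3(ii) with $\widehat t_k=b_1\widehat x_{1k}$ and $\widehat b_k=b_1e^{\widehat y_{1k}}$. The error is at most $Ca$.

*Case $q=1$, $h=\delta$.* For the whole chain,

$$
Q=\frac{\tau^2}{\delta}\sum_k\lambda_k^{-2}\le\frac{C\tau^2}{\delta^3}\le C
$$

by (A2). Lemma A.3(i) gives an error of at most $C\delta K^{r-1}\sqrt Q\le Ca\delta^{-1/2}\le C\rho_1$.

*Case $q=1$, $h>\delta$.* Condition on the first copy. Pass through the shells and the core from left to right, starting from the known $(t_1,b_1)$. In a piece entered at $j$, set

$$
\widehat t_k=\widehat t_j+\widehat b_j\widehat x_{jk},\qquad 
\widehat b_k=\widehat b_je^{\widehat y_{jk}}\quad\text{clipped to }[4\delta,L\delta].
$$

Omit the interior indices of the core.

If the pieces used to reach $k$ satisfy (A5), with levels $\lambda$, then

$$
E(|\widehat t_k-t_k|+|\widehat b_k-b_k|)\le Ca\sum\lambda^{-1/2},\tag{A9}
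$$

where the sum is over those pieces. For $r=1$ this is the triangle inequality. For $r=2$, the right-hand side bounds the mean error of every $\log\widehat b_j$ on the way. A piece $I$ therefore adds at most $C|I|\delta$ times this quantity to the error in position, and $\sum|I|\delta\le C$.

On $\{R\le C_1h\}$, every piece satisfies (A5). The levels grow geometrically from order $h$, so (A9) is at most $Cah^{-1/2}$.

On $\{R>C_1h\}$, the core and the shells that are not good contain at most $CR/\delta$ indices. By clipping, they add at most $CR$ to the error when $r=1$. When $r=2$, the total error is bounded by $C$. Thus, for every retained $k$, the conditional mean error is at most

$$
C\big[ah^{-1/2}+R^{2-r}1\{R>C_1h\}\big].
$$

By (A6) and (A2), the second term has mean at most $C\tau^2h^{-1-r}\le Ch^{2s-2-r}\le Ch^{s-r}\le C\rho_1$. The index $K$ is always retained, and the cost $Ch^s$ of omitting the core is also at most $C\rho_1$. ∎

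**Proof of Theorem 3.3:** For the lower bound, repeat the proof of Theorem 3.1 with $\eta=c_1a$ and with $u$ a fixed non-zero, nonnegative smooth bump supported in $[3/4,1]$. Both hypotheses are admissible, and they agree on $(t_1,b_1,t_K,b_K)$. All means differ by at most $C\eta\delta^r$, so the divergence is at most $Cc_1^2$. The curves are at least $c\eta$ apart. The argument for the term $n^{-s/(2s+1)}$ is unchanged.

For the upper bound, only $q=1$ needs proof. By (A8), and since $h^s\le a$ when $h>\delta$, it suffices to show $E\mathcal E\le Ca$. Condition on the first copy.

Suppose that $h=\delta$. Use Lemma A.3(i), starting from centre 1 when $k\le\widehat k$ and from centre $K$ otherwise. If $t_k$ is on the same side of $w_0$ as its starting centre, its run has $Q\le C\tau^2/(\delta^2\lambda_k)$. Its mean error is then at most $Ca\lambda_k^{-1/2}$, and $K^{-1}\sum_k\lambda_k^{-1/2}\le C$. There are at most $R/\delta+1$ other indices, each with mean error at most $Ca\delta^{-1/2}$. Since $ER\le C\delta$ by (A2) and (A6), they contribute at most $Ca\delta^{1/2}$ to $E\mathcal E$.

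Suppose that $h>\delta$. Pass through the shells inwards from both ends and omit the interior of the core. By (A9), an index in a good shell of level $\lambda$ has mean error at most $Ca\lambda^{-1/2}$. That shell holds a fraction at most $C\lambda$ of the indices. The good shells therefore contribute at most $Ca\sum\lambda^{1/2}\le Ca$.

Other shells exist only if $R>C_1h$. They hold a fraction at most $CR$ of the indices, each with mean error at most $C(aR^{-1/2}+R^{2-r})$. Since $R\le3$, (A6) bounds their contribution to $E\mathcal E$ by $C(a+\tau^2h^{-r})$. Finally, (A2) gives

$$
\tau^2h^{-r}\le ah^{r-1}\cdot h^{s-1/2}\cdot h^{-r}\le a.
$$

Hence $E\mathcal E\le Ca$. ∎
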